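\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.}\ }{\ \rule{0.5em}{0.5em}}

\begin{document}
\parindent 9mm
\title{A Short Proof of the Perturbation Theorems for Admissibility,
Exact Controllability, Exact Observability and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regular linear systems on Banach spaces with $L^p$ signals,
$1\le p<\infty$, whose generator is perturbed by an admissible feedback
loop. Mei and Peng showed that additional control and observation operators
which form regular systems with the loop yield regular systems for the
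perturbed generator, provided in the control case that $I-D$ is invertible,
where $D$ is the feedthrough operator of the loop. They also showed that
exact controllability and exact observability persist for small feedback
gains. We give a short proof of these theorems which does not use the
Weiss--Staffans feedback theorem. One a priori estimate, obtained by testing
the loop with exponentials, identifies the perturbed generator, proves
regularity and identifies the perturbed control operator. The invertibility
of $I-D$ is relaxed to a range condition.
\end{abstract}

\section{Introduction}

The state and the output of a finite dimensional linear system depend
continuously on its initial state and input. Salamon
\cite{Salamon1987,Salamon1989} and Weiss \cite{Weiss1989a,Weiss1989b} built
the theory of well-posed linear systems on this property, thereby allowing
the unbounded operators that arise from boundary control and observation.
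Among these systems Weiss \cite{Weiss1994a} singled out the regular ones,
which have a feedthrough operator $D$ and can be written in the familiar form
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=C_\Lambda x(t)+Du(t),$$
where $C_\Lambda$ is an extension of the observation operator $C$.

Admissibility, exact controllability, exact observability and regularity can
be hard to check directly, so one tries to inherit them from a simpler
system. Weiss \cite{Weiss1989b} treated observation operators under bounded
perturbations of $A$. Hadd \cite{Hadd2005} and Hadd and Idrissi
\cite{Hadd2006} allowed the perturbation to be an admissible control or
observation operator, and Mei and Peng \cite{Mei2010} studied cross
perturbations. In \cite{MP} Mei and Peng considered the perturbed generator
$$A^I=\big(A_{-1}+B(I-D)^{-1}C_\Lambda\big)|_X$$
produced by a regular system with admissible feedback operator $I$. Their
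Theorems 3.2, 3.6 and 3.11 describe what happens to a second control operator
$\Delta B$, to a second observation operator $\Delta C$, and to both
together, when these form regular systems with the operators of the loop.

The argument of \cite{MP} enlarges the input and output spaces and invokes
the feedback theorem of Weiss \cite{Weiss1994b}, whose Banach space version
is due to Staffans \cite[Chapter 7]{Staffans2005}. Most of the work lies in
that theorem. Weiss reaches the closed-loop control operator by comparing the
$\Lambda$-extensions of the open-loop and closed-loop observation operators
and identifying subspaces of the two extrapolation spaces. Adler, Bombieri
and Engel \cite{ABE} gave an operator theoretic proof of the generation part,
under a compatibility assumption in place of regularity. They estimate the
inverse of a block Toeplitz matrix in order to invert the loop on the whole
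half-line, invert $I-G(\lambda)$, where $G$ is the transfer function, by a
representation theorem for shift-invariant operators, and then verify a
formula for the resolvent.

Our aim is to prove the three theorems of \cite{MP} without a feedback
theorem and without any of these steps. We solve the loop equation locally in
time and test it with exponentials. This gives the a priori estimate
(\ref{key}). Three substitutions in that estimate then yield the generator,
the regularity and the control operator. Apart from basic semigroup theory
and functional analysis, we quote only the representation of a single system
by its generating operators, which is needed to state the theorems. Several
ingredients are classical. Closing the loop by solving for the loop signal
goes back to \cite{Salamon1987,Weiss1994b}, the triangular structure used in
Lemma \ref{loop}(a) appears in \cite[Lemma 3.3]{ABE}, exponential
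trajectories are a standard description of transfer functions
\cite{Zwart2004}, and the left invertibility of $I-D$ is due to Weiss
\cite{Weiss1994b}. Our contribution is the reduction to (\ref{key}).

Section 2 fixes the definitions and the quoted facts. Section 3 contains the
estimate and the three theorems. We do not revisit the applications to
boundary systems given in \cite{MP}.

\section{Preliminaries}

Throughout, $X,U,Y,V$ are Banach spaces, $1\le p<\infty$, and $\|f\|_t$ is
the norm of $f$ in $L^p(0,t)$. The parameters $\lambda,\mu,\nu$ are real and
sufficiently large. We use the trajectory form of the definition of
well-posedness.

\begin{definition}\label{wp}\rm
A \emph{well-posed linear system} on $(X,U,Y)$ is a linear map which assigns
to $x_0\in X$ and $u\in L^p_{loc}(\mathbb R^+,U)$ a continuous state
$x:\mathbb R^+\to X$ with $x(0)=x_0$ and an output
$y\in L^p_{loc}(\mathbb R^+,Y)$, in such a way that the \emph{trajectories}
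$(u,x,y)$ satisfy:

(i) $\|x(t)\|+\|y\|_t\le c_t(\|x_0\|+\|u\|_t)$ for $t>0$, with $c_t$
depending only on $t$;

(ii) $(u,x,y)(\cdot+s)$ is again a trajectory for every $s\ge0$.
\end{definition}

We write
$$x(t)=T(t)x_0+\Phi(t)u,\qquad y=\Psi x_0+Fu.$$
Condition (ii), taken with $u=0$ and with $x_0=0$, is the semigroup law for
$T$ together with Weiss' three composition laws for $\Phi,\Psi,F$, so this is
the notion used in \cite{MP}. By (i), $\Psi$ and $F$ induce bounded operators
$\Psi(t)$ and $F(t)$ on the time interval $(0,t)$. Let $S_s$ be the right
shift by $s$, with zero extension. For $x_0=0$ and the input $S_su$,
condition (i) gives $x(s)=0$ and $y=0$ on $(0,s)$, and then (ii) gives
$FS_su=S_sFu$.

The system is \emph{exactly controllable} at $t_0$ if $\Phi(t_0)$ is onto,
and \emph{exactly observable} at $t_0$ if $\Psi(t_0)$ is bounded below. It is
\emph{regular}, with feedthrough operator $D\in L(U,Y)$, if
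$\frac1s\int_0^s(Fu_0)(t)\,dt\to Du_0$ as $s\downarrow0$ for every constant
input $u_0$. When $U=Y$, we call $I$ an \emph{admissible feedback operator}
if $I-F(\tau)$ is invertible for some $\tau>0$.

Let $A$ be the generator of $T$, let $A_{-1}:X\to X_{-1}$ be its extension to
the extrapolation space, and put $R_\lambda=(\lambda-A_{-1})^{-1}$. Each
$\|R_\lambda\,\cdot\,\|$ is an equivalent norm on $X_{-1}$. The
\emph{$\Lambda$-extension} of $C\in L(D(A),Y)$ is
$C_\Lambda z=\lim_{\lambda\to+\infty}C\lambda R_\lambda z$, defined for those
$z\in X$ for which the limit exists. It is always taken with respect to $A$.
If $A'$ is another generator on $X$, then
$$J^{A,A'}b=\lim_{\lambda\to+\infty}\lambda R_\lambda b\qquad
\mbox{(limit in the extrapolation space of $A'$)}$$
for those $b\in X_{-1}$ for which this limit exists \cite{Weiss1994b}. (The
factor $\lambda$ is omitted by misprint in \cite[Theorem 2.3]{MP}.)

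We quote two standard facts, neither of which involves feedback. They are due
to Salamon and Weiss \cite{Salamon1989,Weiss1989a,Weiss1989b,Weiss1994a}; for
Banach spaces see \cite[Chapters 2 and 4, Theorem 5.6.5]{Staffans2005}. A hat
denotes the Laplace transform at $\lambda$.

\medskip\noindent
\textbf{(F1)} A well-posed system has a unique control operator
$B\in L(U,X_{-1})$, observation operator $C\in L(D(A),Y)$ and transfer
function $G$ such that the following holds for every sufficiently large
$\alpha$. The function $G$ is bounded on $(\alpha,\infty)$. If
$e^{-\alpha\cdot}u\in L^p(\mathbb R^+,U)$, then
$e^{-\alpha\cdot}y\in L^p(\mathbb R^+,Y)$, and for $\lambda>\alpha$ the
transforms exist and satisfy
$$\hat x=R_\lambda(x_0+B\hat u),\qquad
\hat y=CR_\lambda x_0+G(\lambda)\hat u.$$

\noindent
\textbf{(F2)} The system is regular with feedthrough $D$ if and only if
$G(\lambda)\to D$ strongly as $\lambda\to+\infty$. In that case
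$R_\lambda BU\subset D(C_\Lambda)$ and $G(\lambda)=C_\Lambda R_\lambda B+D$.

\medskip
In the regular case we say that $(A,B,C,D)$, or just $(A,B,C)$,
\emph{generates} the system, and we write $\Phi_{A,B}$, $\Psi_{A,C}$,
$F_{A,B,C,D}$, $G_{A,B,C,D}$. The feedthrough can be changed at will by
adding a bounded operator applied to $u$ to the output. An operator listed as
an observation operator is understood to be restricted to the domain of the
generator. For a regular system (F1) becomes
\begin{equation}\label{lap}
(\lambda-A_{-1})\hat x=x_0+B\hat u,\qquad \hat x\in D(C_\Lambda),\qquad
\hat y=C_\Lambda\hat x+D\hat u.
\end{equation}

Put $|z|=\|z\|+\|C_\Lambda z\|$ for $z\in D(C_\Lambda)$. The identity
$R_\lambda B=(I-(\lambda-\mu)R_\lambda)R_\mu B$ shows that $R_\lambda B$ stays
bounded in $L(U,X)$ and tends strongly to $0$ as $\lambda\to+\infty$. Hence,
by (F2) and by the definition of $C_\Lambda$, a regular system satisfies
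\begin{equation}\label{lim}
|R_\lambda Bu_0|\to0\quad(u_0\in U),\qquad
|z-\lambda R_\lambda z|\to0\quad(z\in D(C_\Lambda)).
\end{equation}

\section{Main Results}

We begin with the estimate on which everything rests. From now on $\Psi$,
$F$, $G$ without subscripts belong to the system $(A,B,C,D)$.

\begin{lemma}\label{loop}
Let $(A,B,C,D)$ generate a regular linear system on $(X,Y,Y)$ with admissible
feedback operator $I$.

{\rm(a)} $I-F$ is bijective on $L^p_{loc}(\mathbb R^+,Y)$, and
$\|(I-F)^{-1}f\|_t\le c_t\|f\|_t$ for all $t>0$.

{\rm(b)} $I-D$ is bounded below. Let $(I-D)^{-1}$ be its inverse on its
range, and define
$$M=(I-D)^{-1}C_\Lambda,\qquad \mathcal A=A_{-1}+BM$$
on $Z=\{z\in D(C_\Lambda):C_\Lambda z\in(I-D)Y\}$. There is a constant $c$
such that, for all large $\lambda$,
\begin{equation}\label{key}
\|z\|+\|Mz\|\le c\,|R_\lambda(\lambda-\mathcal A)z|,\qquad z\in Z.
\end{equation}
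\end{lemma}

\begin{proof}
Choose $\tau>0$ with $I-F(\tau)$ invertible and put
$m=\|(I-F(\tau))^{-1}\|$.

(a) Cut $\mathbb R^+$ into intervals of length $\tau$. Since $F$ is causal
and commutes with right shifts, $I-F$ becomes a lower triangular matrix of
bounded operators with diagonal entries $I-F(\tau)$. Forward substitution
gives the inverse, and the bound for $t=n\tau$. The inverse also commutes
with right shifts, so the bound for $t<n\tau$ follows on replacing $f$ by
$S_{n\tau-t}f$.

(b) Let $\eta\in Y$ and $e_\lambda(t)=e^{\lambda t}$. For the input
$e_\lambda\eta$ and the initial state $x_0=R_\lambda B\eta$, formula
(\ref{lap}) at $\mu>\lambda$ gives $\hat x(\mu)=x_0/(\mu-\lambda)$ and
$\hat y(\mu)=G(\lambda)\eta/(\mu-\lambda)$. Thus the output is
$e_\lambda G(\lambda)\eta$, that is,
$$(I-F)(e_\lambda\eta)=e_\lambda(I-G(\lambda))\eta+\Psi R_\lambda B\eta.$$
Taking norms on $(0,\tau)$ and dividing by $\|e_\lambda\|_\tau$, we obtain
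$$\|\eta\|\le m\|(I-G(\lambda))\eta\|
+\frac{m\|\Psi(\tau)R_\lambda B\|}{\|e_\lambda\|_\tau}\,\|\eta\|.$$
The fraction tends to $0$, so for all large $\lambda$
\begin{equation}\label{below}
\|\eta\|\le2m\|(I-G(\lambda))\eta\|,\qquad\eta\in Y.
\end{equation}
Letting $\lambda\to+\infty$ shows that $I-D$ is bounded below. For $z\in Z$,
the vector $w=R_\lambda(\lambda-\mathcal A)z=z-R_\lambda BMz$ lies in
$D(C_\Lambda)$, and
$$C_\Lambda w=(I-D)Mz-(G(\lambda)-D)Mz=(I-G(\lambda))Mz.$$
Hence $\|Mz\|\le2m\|C_\Lambda w\|$ by (\ref{below}). Together with
$\|z\|\le\|w\|+\|R_\lambda B\|\,\|Mz\|$, this proves (\ref{key}).
\end{proof}

\medskip
The perturbed generator $A^I$ is the restriction of $\mathcal A$ to
$\{z\in Z:\mathcal Az\in X\}$, and we write $J=J^{A,A^I}$. For a scalar $k$
with $I-kD$ invertible we put
$$A^I(k)=\big(A_{-1}+B(I-kD)^{-1}kC_\Lambda\big)|_X,\qquad J_k=J^{A,A^I(k)}.$$
We treat the control side first. The following theorem contains
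\cite[Theorem 3.2]{MP}, where $I-D$ is assumed to be invertible.

\begin{theorem}\label{control}
Let $(A,B,C,D)$ generate a regular linear system on $(X,Y,Y)$ with admissible
feedback operator $I$, and let $(A,\Delta B,C,P)$ generate a regular linear
system on $(X,U,Y)$. Assume that $PU\subset(I-D)Y$, which holds if $I-D$ is
invertible or if $P=0$. Then $JB$ and $J\Delta B$ are everywhere defined,
$$\big(A^I,\ JB(I-D)^{-1}P+J\Delta B,\ (I-D)^{-1}C_\Lambda,\
(I-D)^{-1}P\big)$$
generates a regular linear system, and its input map is
\begin{equation}\label{Phi}
\Phi_{A,B}(I-F)^{-1}F_{A,\Delta B,C,P}+\Phi_{A,\Delta B}.
\end{equation}
If $(A,\Delta B)$ is exactly controllable at $t_0>0$, then there is $k_0>0$
such that $\big(A^I(k),\,J_kB(I-kD)^{-1}kP+J_k\Delta B\big)$ is exactly
controllable at $t_0$ for $|k|<k_0$.
\end{theorem}

\begin{proof}
Put $N=(I-D)^{-1}P$, which is bounded by Lemma \ref{loop}(b), and
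$\mathcal B=BN+\Delta B$.

\textbf{Step 1. Closing the loop.} By Lemma \ref{loop}(a), for $x_0\in X$ and
$v\in L^p_{loc}(\mathbb R^+,U)$ the equations
\begin{equation}\label{closed}
\begin{aligned}
x(t)&=T(t)x_0+\Phi_{A,B}(t)u+\Phi_{A,\Delta B}(t)v,\\
u&=\Psi x_0+Fu+F_{A,\Delta B,C,P}\,v
\end{aligned}
\end{equation}
have a unique solution $(x,u)$. Regarding $v$ as the input and $u$ as the
output, we get condition (i) of Definition \ref{wp} from the same lemma. The
right sides of (\ref{closed}) are the sum of the responses of the two given
systems to the data $(x_0,u)$ and $(0,v)$. Shift both responses by $s$. Since
the two systems share $T$ and $\Psi$, the triple $(v,x,u)(\cdot+s)$ solves
(\ref{closed}) with $x(s)$ in place of $x_0$, and uniqueness gives (ii). So
(\ref{closed}) is a well-posed system, with input map (\ref{Phi}). Denote its
data in (F1) by $A',B',C',G'$ and $R'_\lambda$.

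\textbf{Step 2. Identifying the system.} Let $\alpha>0$ be large enough for
all three systems, let $\lambda>\alpha$, and take the constant input
$v=\lambda v_0$, so that $\hat v=v_0\in U$. By (F1) for the new system,
$e^{-\alpha\cdot}u\in L^p$. We may therefore apply (\ref{lap}) to the two
responses and add:
$$(\lambda-A_{-1})\hat x=x_0+B\hat u+\Delta Bv_0,\qquad
\hat u=C_\Lambda\hat x+D\hat u+Pv_0.$$
The second equation says that $\hat x\in Z$ and $\hat u=M\hat x+Nv_0$. Insert
this in the first, and express $\hat x$ and $\hat u$ by (F1) for the new
system. We find that $z=R'_\lambda(x_0+B'v_0)$ lies in $Z$ and satisfies
\begin{equation}\label{id}
(\lambda-\mathcal A)z=x_0+\mathcal Bv_0,\qquad
Mz=C'R'_\lambda x_0+(G'(\lambda)-N)v_0.
\end{equation}
We make three substitutions in (\ref{id}) and apply (\ref{key}) to each.

\emph{The generator.} Take $v_0=0$. Then $z$ runs through $D(A')$, and
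(\ref{id}) gives $A'z=\mathcal Az$ and $C'z=Mz$. Thus $\lambda-A^I$ extends
the surjective operator $\lambda-A'$, and it is injective by (\ref{key}).
Hence $A'=A^I$ and $C'=M|_{D(A^I)}$.

\emph{Regularity.} Take $x_0=0$. By (\ref{key}), and by (\ref{lim}) for the
two given systems,
$$\|(G'(\lambda)-N)v_0\|\le c\,|R_\lambda\mathcal Bv_0|\to0
\qquad(\lambda\to+\infty).$$
So the new system is regular with feedthrough $N$.

\emph{The control operator.} Fix $\lambda$, put $b=\mathcal Bv_0$, and take
$x_0=-\nu R_\nu b\in X$. Since $R_\lambda b\in D(C_\Lambda)$, (\ref{key}) and
(\ref{lim}) give
$$\|R'_\lambda(B'v_0-\nu R_\nu b)\|\le c\,|(I-\nu R_\nu)R_\lambda b|\to0
\qquad(\nu\to+\infty).$$
This is the definition of $Jb=B'v_0$. The same conclusion, with $(A,B,C,0)$
or $(A,\Delta B,C,0)$ as the second system, shows that $JB$ and $J\Delta B$
are defined separately. Hence $B'=JBN+J\Delta B$.

\textbf{Step 3. Exact controllability.} For small $|k|$, the operators $I-kD$
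and $I-kF(t_0)$ are invertible by the Neumann series. So Steps 1 and 2 apply
to $(A,B,kC,kD)$ and $(A,\Delta B,kC,kP)$, and the input map at $t_0$ is
$$\Phi_k=\Phi_{A,\Delta B}(t_0)
+k\,\Phi_{A,B}(t_0)(I-kF(t_0))^{-1}F_{A,\Delta B,C,P}(t_0).$$
It tends to $\Phi_0$ in norm as $k\to0$. By the open mapping theorem there is
$K$ such that every $\xi\in X$ equals $\Phi_0v$ for some $v$ with
$\|v\|\le K\|\xi\|$. If $K\|\Phi_k-\Phi_0\|\le\frac12$, then
$\|\xi-\Phi_kv\|\le\frac12\|\xi\|$. Repeating this with the remainder
produces a geometrically convergent series whose sum $\Phi_k$ maps to $\xi$.
\end{proof}

\begin{remark}\rm
The range condition is necessary for (\ref{closed}) to be regular. Indeed,
Step 1 does not use it, and $(I-G(\lambda))G'(\lambda)=G_{A,\Delta
B,C,P}(\lambda)$, so a feedthrough operator $D'$ must satisfy $(I-D)D'=P$.
The condition ``$k<k_0$'' in \cite{MP} has to be read as a condition on the
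size of $k$. For scalar systems with $A=C=D=0$ and $B=\Delta B=P=1$, the
perturbed control operator is $1+k$, which vanishes at $k=-1$.
\end{remark}

We turn to a second observation operator. The next two statements are
\cite[Theorems 3.6 and 3.11]{MP}. Neither requires $I-D$ to be onto, with
$(I-D)^{-1}$ understood as in Lemma \ref{loop}.

\begin{theorem}\label{observation}
Let $(A,B,C,D)$ generate a regular linear system on $(X,Y,Y)$ with admissible
feedback operator $I$, and let $(A,B,\Delta C,Q)$ generate a regular linear
system on $(X,Y,V)$. Then
$\big(A^I,\,JB,\,Q(I-D)^{-1}C_\Lambda+\Delta C_\Lambda\big)$ generates a
regular linear system, whose output map is
\begin{equation}\label{Psi}
F_{A,B,\Delta C,Q}(I-F)^{-1}\Psi_{A,C}+\Psi_{A,\Delta C}.
\end{equation}
If $(A,\Delta C)$ is exactly observable at $t_0>0$, then there is $k_0>0$
such that $\big(A^I(k),\,kQ(I-kD)^{-1}C_\Lambda+\Delta C_\Lambda\big)$ is
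exactly observable at $t_0$ for $|k|<k_0$.
\end{theorem}

\begin{theorem}\label{regularity}
Let $(A,B,C,D)$ generate a regular linear system on $(X,Y,Y)$ with admissible
feedback operator $I$. If $(A,\Delta B,C)$, $(A,B,\Delta C)$ and
$(A,\Delta B,\Delta C)$ generate regular linear systems, then so does
$(A^I,J\Delta B,\Delta C_\Lambda)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{observation} and \ref{regularity}]
Assume the hypotheses of Theorem \ref{regularity}, and let $Q$ be any bounded
operator from $Y$ to the output space $V$ of $\Delta C$. Take the solution
$(x,u)$ of (\ref{closed}) with $P=0$, and read out
$$y=\Psi_{A,\Delta C}\,x_0+F_{A,B,\Delta C,Q}\,u
+F_{A,\Delta B,\Delta C,0}\,v.$$
Then $(x,y)$ is the sum of the responses of $(A,B,\Delta C,Q)$ and
$(A,\Delta B,\Delta C,0)$ to $(x_0,u)$ and $(0,v)$. As in Step 1, the triples
$(v,x,y)$ form a well-posed system. Its state is unchanged, so its generator
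is $A^I$ and its control operator is $J\Delta B$.

For $v=0$ we have $\hat x=R'_\lambda x_0$ and $\hat u=M\hat x$, and
(\ref{lap}) gives $\hat y=\Delta C_\Lambda\hat x+Q\hat u$. Hence the
observation operator is $QM+\Delta C_\Lambda$. The output map is (\ref{Psi})
by construction. For $x_0=0$, (F1) shows that the transfer function is
$$G_{A,B,\Delta C,Q}(\lambda)\,G'(\lambda)+G_{A,\Delta B,\Delta C,0}(\lambda).$$
It tends strongly to $0$, because the first factor is bounded, while
$G'(\lambda)$ and the last term tend strongly to $0$. So the system is
regular. The choice $Q=0$ gives Theorem \ref{regularity}, and the choice
$\Delta B=B$ gives the first assertion of Theorem \ref{observation}.

Finally, for small $|k|$ replace $(C,D)$ by $(kC,kD)$, as in Step 3. The
output map at $t_0$ becomes
$$\Psi_k=\Psi_{A,\Delta C}(t_0)
+k\,F_{A,B,\Delta C,Q}(t_0)(I-kF(t_0))^{-1}\Psi_{A,C}(t_0).$$
It tends to $\Psi_0$ in norm as $k\to0$. If $\Psi_0$ is bounded below, then
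so is $\Psi_k$ for small $|k|$, by the triangle inequality.
\end{proof}

\end{document}
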